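# A memory threshold for global convergence of the limited-memory Broyden method in transformed variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vlček and Lukšan write a Broyden class update with parameter $\eta$ as a BFGS update in transformed variables and store the last $m$ transformed pairs. Their convergence theorem requires safeguards on these pairs. We ask when the method converges without them. Let $\eta^*=((m-1)/(m+1))^2$. For strongly convex functions with Lipschitz gradient and Wolfe stepsizes, it converges whenever the parameters eventually stay in a compact subinterval of $(\eta^*,1/\eta^*)$.

For odd $m\ge5$ the bound $\eta^*$ is sharp. For every $\eta\in(0,\eta^*)$ there are such a function of $m+2$ variables and a run with strong Wolfe stepsizes, using the parameter $\eta$ from iteration $2m+2$ on, that tends to a nonstationary point. For even $m\ge4$ this happens for all $\eta$ just below a number $\eta^\circ=\eta^*-O(m^{-3})$, given by the Lovász number of the $(m+1)$-cycle. The functions constructed are not claimed to be twice differentiable.

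**Keywords:** Unconstrained minimization, limited-memory methods, Broyden class updates, global convergence, counterexample.

## 1 Introduction

This paper studies how the convergence of a limited-memory (LM) method of Vlček and Lukšan [10] depends on the number of stored pairs.

The method minimizes $f:\mathbb R^N\to\mathbb R$ by the iteration $x_{k+1}=x_k+s_k$, $s_k=-t_kH_kg_k$, where $g_k=\nabla f(x_k)$ and $f_k=f(x_k)$. The stepsizes satisfy the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k,\tag{1.1}$$

with $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We often drop the index $k$ and write $+$ for $k+1$. Let

$$y=g_+-g,\quad B=H^{-1},\quad a=y^THy,\quad b=s^Ty,\quad c=s^TBs.$$

For $\eta>0$ with $\mu=\eta+(1-\eta)b/a>0$, define

$$\alpha=\frac{\eta-\sqrt\mu}{1+\eta a/b},\quad \hat s=s-\alpha Hy,\quad \hat b=\frac b{\sqrt\mu},\quad \hat c=\hat s^TB\hat s,$$
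$$\hat y=y+\frac{\alpha\hat b}{\hat c}B\hat s,\qquad \hat\varrho=\frac\eta{\sqrt\mu}+\frac{\alpha^2\hat b}{\hat c}.$$

By [10, Theorem 2.2], $\hat c>0$, $\hat s^T\hat y=\hat b$, and the map

$$A\mapsto(\hat\varrho/\hat b)\hat s\hat s^T+(I-\hat s\hat y^T/\hat b)A(I-\hat y\hat s^T/\hat b)\tag{1.2}$$

takes $H$ to its Broyden class update with parameter $\eta$. The value $\eta=1$ gives BFGS, and $\eta\to0$ gives DFP. For $\eta\le1$ the condition $\mu>0$ always holds.

**Algorithm 1.1** ([10, Algorithm 4.3]). Start with $H_0=I$. In iteration $k$, find a step satisfying (1.1) and choose $\eta_k>0$ with $\mu_k>0$. Obtain $H_{k+1}$ from $(b_k/|y_k|^2)I$ by applying the maps (1.2) of iterations $\max(0,k-m+1),\dots,k$, in this order.

The stored vector $\hat y_j$ contains $B_j$. Each pair therefore carries a partial copy of the matrix that produced it, and $m$ such copies enter every new matrix. In [10, Theorem 5.2] this feedback is excluded by the safeguards $|\hat s|\le\Delta|s|$ and $|\hat y|\le\Delta|y|$, of which the second is reported to matter even less in practice than the first. *For which $m$ and $\eta$ is the feedback harmless by itself?*

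Put $n=m+1$ and

$$\eta^*=\Big(\frac{m-1}{m+1}\Big)^2,\qquad \eta^\circ=\Big(1-\frac1\vartheta\Big)^2,\qquad \vartheta=\begin{cases}n/2,&n\text{ even},\\[2pt] \dfrac{n\cos(\pi/n)}{1+\cos(\pi/n)},&n\text{ odd}.\end{cases}$$

Here $\vartheta$ is the Lovász number of the $n$-cycle [7]. We have $\eta^\circ=\eta^*$ for odd $m$, and $\eta^*-\eta^\circ=O(m^{-3})$ for even $m$.

For strongly convex functions with Lipschitz gradient, we prove that no safeguard is needed if the parameters eventually stay in a compact subinterval of $(\eta^*,1/\eta^*)$. We then construct failing runs whose parameter is eventually constant. They exist for every value below $\eta^*$ if $m\ge5$ is odd, and for values just below $\eta^\circ$ if $m\ge4$ is even. For $m=10$, the memory tested in [10] with $0.4\le\eta\le2$, we have $0.663<\eta^\circ<\eta^*<0.670$.

This contrasts with known results for smooth uniformly convex functions. The full-memory method converges for every fixed $\eta\in(0,1]$ [3], and so does the LM BFGS method for every $m$ [6]. The closest negative result is the recent counterexample of Liu, Wang, Wen, Yuan and Zhang [5] for full-memory DFP, the endpoint $\eta=0$. It is twice continuously differentiable, and ours is only shown to have a Lipschitz gradient. On the other hand, our parameter approaches the BFGS value as $m$ grows. The failure of LM BFGS found in [1] needs a nonsmooth function. As in [4] and [5], we first prescribe the iteration and then interpolate a function.

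Section 2 bounds one stored vector, and Section 3 proves convergence. Section 4 studies a model recurrence, Section 5 shows that the method can follow it, and Section 6 completes the counterexample.

## 2 The transformed update in direct form

Let $q=\alpha^2b/\hat c$ and

$$w=\frac{\hat y}{\sqrt{\hat\varrho\hat b}}=\frac{\sqrt\mu\,y+(\alpha b/\hat c)B\hat s}{\sqrt{b(\eta+q)}},\qquad\text{so that}\quad w^T\hat s=\sqrt{\frac b{\eta+q}}.\tag{2.1}$$

On inverse matrices, (1.2) acts as the map $\Psi$ defined by

$$x^T\Psi(A)x=\min_{\lambda}\,(x+\lambda\hat s)^TA(x+\lambda\hat s)+(w^Tx)^2.\tag{2.2}$$

It does not depend on the length of $\hat s$ or the sign of $w$. With $\Gamma_{k+1}=|y_k|^2/b_k$, we have

$$B_{k+1}=\Psi_k\cdots\Psi_{k-m+1}(\Gamma_{k+1}I),\qquad k\ge m-1.$$

The first lemma is one stage of the Strang recurrences [8].

**Lemma 2.1.** *Let $A$ be positive definite, $v=Ar$, $v^T\hat s=0$ and $\lambda\in\mathbb R$. Then*

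$$\Psi(A)^{-1}(v+\lambda w)=r+\frac{\lambda-w^Tr}{w^T\hat s}\hat s,\qquad (v+\lambda w)^T\Psi(A)^{-1}(v+\lambda w)=v^Tr+\lambda^2.$$

**Proof.** For every $\psi$ we have $\Psi(A)(r+\psi\hat s)=v+w\,w^T(r+\psi\hat s)$. □

**Lemma 2.2.** *Let $\nu(\eta)=|1-\sqrt\eta|/(1+\sqrt\eta)$. Then*

$$|w|\le\sqrt{\nu(\eta)\|B\|}+\Big(\sqrt{\mu/\eta}+\sqrt{b/a}\Big)|y|/\sqrt b.$$

**Proof.** (i) Write $B\hat s=(\hat s^Ty/a)y+u$, and let $\xi=(\hat s^Ty)^2/(a\hat c)\in[0,1]$. Then $u^THu=(1-\xi)\hat c$. The multiple of $u$ in (2.1) thus has squared norm at most $\|B\|(1-\xi)q/(\eta+q)$.

(ii) By [10, (2.6) and (2.9)], $\alpha a/\hat s^Ty=(\eta-1)/(1+\sqrt\mu)$. Hence

$$\frac q\eta=\xi\,\frac{(1-\eta)(\mu-\eta)}{\eta(1+\sqrt\mu)^2}\le R\xi,\qquad R=\max(\eta,1/\eta)-1.$$

The maximum of $(1-\xi)R\xi/(1+R\xi)$ on $[0,1]$ is $(\sqrt{1+R}-1)/(\sqrt{1+R}+1)=\nu(\eta)$.

(iii) The coefficient of $y$ in $w$ has modulus at most $(\sqrt\mu+\sqrt{q\xi b/a})/\sqrt{b(\eta+q)}$. This gives the second term. □

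## 3 Global convergence

**Assumption 3.1.** *The function $f$ is strongly convex and has a Lipschitz gradient.*

Under this assumption there are constants with $0<\underline G\le b/|s|^2\le|y|^2/b\le\overline G$. Zoutendijk's theorem [9, Theorem 3.2] gives $\sum|g_k|^2\cos^2\theta_k<\infty$, where $\theta_k$ is the angle between $s_k$ and $-g_k$. The convergence proofs in [10] use the Hessian only through these two facts.

**Theorem 3.1.** *Let $f$ satisfy Assumption 3.1 and let*

$$\eta^*<\liminf\eta_k\le\limsup\eta_k<1/\eta^*,$$

*where $1/\eta^*=\infty$ for $m=1$. Then Algorithm 1.1 stops at the minimizer or gives $g_k\to0$.*

**Proof.** Suppose not. Since $f_k$ decreases, strong convexity gives $\inf|g_k|>0$, so $\cos\theta_k\to0$. From $b^2\le ac$ and $c=|s||Bs|\cos\theta$ we obtain

$$b/a\le c/b\le\|B\|\cos\theta/\underline G.\tag{3.1}$$

(i) The hypothesis on $\eta_k$ means $m\limsup\nu(\eta_k)<1$. Also $\mu/\eta\le1+b/(a\eta)$. By Lemma 2.2 and (3.1), there are $\nu'<1/m$ and $C$ such that $|w_k|^2\le\nu'\|B_k\|+C$ for large $k$. By (2.2),

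$$\|B_{k+1}\|\le\overline G+\sum_{j=k-m+1}^k|w_j|^2.$$

Hence $B_k$ and $w_k$ are bounded.

(ii) It follows that $\Psi_{k-m}(\Gamma_kI)\preceq K\Gamma_{k+1}I$ for some constant $K\ge1$. By (2.2), every $\Psi_j$ is monotone and satisfies $\Psi_j(KA)\preceq K\Psi_j(A)$. Applying $\Psi_{k-m+1},\dots,\Psi_k$ gives $\Psi_k(B_k)\preceq KB_{k+1}$.

The inverse of $\Psi_k(B_k)$ is the Broyden class update of $H_k$. Its determinant is $\det H_k$ multiplied by

$$\eta c/b+(1-\eta)b/a\le\max(1,\eta)\,c/b,$$

and this tends to zero by (3.1) and (i). Thus $\det B_{k+1}/\det B_k\to\infty$, which contradicts (i). □

## 4 A model with nearly periodic gradients

From now on, $m\ge4$ and $\eta\in(0,\eta^\circ)$ are fixed. If $m$ is even, $\eta$ is taken sufficiently close to $\eta^\circ$.

For very long, nearly exact steps, $w_k$ is nearly a multiple of $g_{k+1}$. The method then reduces to a recurrence for gradients and weights. We study this recurrence here and justify it in Section 5.

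Let $P$ be a symmetric, circulant, positive definite $n\times n$ matrix, with indices taken modulo $n$. Suppose that it has nonnegative entries, unit row sums and the simple eigenvalue $1$. Let $Q\mathbf 1=0$ and $Q=P(I-P)^{-1}$ on $\mathbf 1^\perp$. Choose $Z_0,\dots,Z_{n-1}\in\mathbb R^m$ with Gram matrix $Q$; they are affinely independent and sum to zero. Write $\varphi=P_{00}$ and $\bar Z=(Z_0+Z_1)/2$. We call $P$ *admissible* if

$$P_{01}=0,\qquad (P^2)_{01}>0,\qquad (Z_k-\bar Z)^T(Z_{k+1}-\bar Z)<0\quad\text{for all }k.\tag{4.1}$$

**Lemma 4.1.** *There is a continuous family of admissible matrices for which $\varphi$ runs through a neighbourhood of $1-\sqrt\eta$.*

**Proof.** We perturb the matrix of Lovász's optimal representation of the cycle [7],

$$P^\circ_{ij}=\frac{1+(-1)^{i-j}}n\quad(n\text{ even}),\qquad P^\circ_{ij}=\frac1n\Big(1+\frac{\cos(\pi(n-1)(i-j)/n)}{\cos(\pi/n)}\Big)\quad(n\text{ odd}).$$

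It is stochastic and positive semidefinite, with $P^\circ_{01}=0$ and $P^\circ_{00}=1/\vartheta$. Let $P'_{ij}=1/(n-3)$ if $i-j\not\equiv0,\pm1$, and $P'_{ij}=0$ otherwise. Put

$$P=\tau I+\tau'P'+(1-\tau-\tau')P^\circ,\qquad 0<\tau'<\tau<1-\tau'.$$

This matrix is positive definite. Since $n\ge5$, it is irreducible and $(P^2)_{01}\ge P_{03}P_{31}>0$. With $\tau'$ small, $\varphi$ can be given any value in $(1/\vartheta,1)$, and $1-\sqrt\eta$ lies in this interval. It remains to check the last condition in (4.1).

For even $n$, let $\tau'\to0$. The eigenvalue of $Q$ on the alternating vector tends to infinity, and the others stay bounded. After scaling, $Z_k$ therefore tends to $(-1)^k$ times a unit vector, and the condition holds.

For odd $n$, $\tau$ is small. After scaling, the $Z_k$ are then close to points of a unit circle with consecutive angles $\pi-\pi/n$. For these points the product in (4.1) is at most $4\sin^2(\pi/2n)-\cos^2(\pi/2n)<0$. □

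Let $E=\mathbb R^m\oplus\mathbb R\bar e$ with $|\bar e|=1$. Put $\mathbb R^N=\mathbb R\times E$, so that $N=m+2$, and $J=\operatorname{diag}(0,I)$. For $\omega\ge0$ define

$$e_k=Z_{k+1}-Z_k+\omega\bar e,\qquad g_k=(1,z_k),\qquad z_{k+1}=z_k+\ell_ke_k.$$

For $\omega>0$ the vectors $e_0,\dots,e_{n-1}$ form a basis of $E$, with dual basis $e_k^*$. Given weights $W_j>0$, let

$$M_k=\Gamma_kJ+\sum_{j=k-m+1}^kW_jg_jg_j^T,\qquad \ddot M_k=M_{k+1}-W_{k+1}g_{k+1}g_{k+1}^T.$$

With $r=\ddot M_k^{-1}g_{k+1}$, put

$$U_k=g_k^TM_k^{-1}g_k,\qquad V_k=\sum_{j=k-m+2}^kW_j(g_j^Tr)^2+\frac{\Gamma_{k+1}^2}{\Gamma_k}r^TJr.$$

The model is

$$g_{k+1}^TM_k^{-1}g_k=0,\tag{4.2}$$
$$W_{k+1}=(1-\eta)/(U_k+\eta V_k),\tag{4.3}$$
$$\kappa_k:=\ell_{k+1}/\ell_k=X_k^{-\gamma},\qquad X_k=W_k\ell_k^2.\tag{4.4}$$

Equation (4.2) determines $\Gamma_k$. It does not involve $W_k$, since it is equivalent to $g_{k+1}^T\ddot M_{k-1}^{-1}g_k=0$.

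The model is invariant under translation of the $z_j$, under the scaling $(z,\ell,W)\mapsto(\lambda z,\lambda\ell,\lambda^{-2}W)$, and under the isometry $e_j\mapsto e_{j+1}$. It is therefore a recurrence of order $m$ for $X_k$. By the *base point* we mean $\varphi=1-\sqrt\eta$, $\omega=0$ and $\ell_j=W_j=\Gamma_j=1$.

**Lemma 4.2.** *There is $\gamma>0$ with the following property. Arbitrarily close to the base point there are an admissible $P$, a number $\omega>0$ and an asymptotically stable constant solution $X_k=X$ with $\kappa=X^{-\gamma}<1$.*

**Proof.** (i) At the base point, $g_i^T(J+\sum_{l=1}^ng_lg_l^T)^{-1}g_j=P_{ij}$. Removing the term $g_{k+1}g_{k+1}^T$ gives

$$K_{ij}:=g_i^TM_k^{-1}g_j=P_{ij}+P_{i,k+1}P_{k+1,j}/(1-\varphi)\ge0.$$

Thus (4.2) holds, $U_k=\varphi$ and $K_{k+1,k+1}=\varphi/(1-\varphi)$.

In general, $K_{k+1,k+1}$ is the minimum of $\sum\lambda_j^2/W_j+|\zeta|^2/\Gamma_k$ over all representations $g_{k+1}=\sum_{j=k-m+1}^k\lambda_jg_j+(0,\zeta)$. The number $V_k$ is the value for the representation $g_{k+1}=\ddot M_kr$. At the base point this representation is optimal, because $g_{k-m+1}^Tr=g_{k+2}^Tr=0$. So $V_k$ and $K_{k+1,k+1}$ agree to first order there, and (4.3) reduces to $\eta=(1-\varphi)^2$, which holds.

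(ii) Keep the lengths fixed. At the base point,

$$dK_{il}=-\sum_jK_{ij}K_{jl}\,d\log W_j-\Big(K_{il}-\sum_jK_{ij}K_{jl}\Big)d\log\Gamma_k.$$

For $(i,l)=(k,k+1)$ we have $\sum_jK_{kj}K_{j,k+1}=(P^2)_{01}/(1-\varphi)>0$. Hence (4.2) determines $\Gamma_k$ smoothly, and $d\log\Gamma_k$ is a convex combination of the $d\log W_j$. For $i=l$ the last bracket is nonnegative. By (4.3), $d\log W_{k+1}$ is then also a convex combination of the $d\log W_j$, with positive weight on $j=k$.

(iii) Now put $\omega=0$, $\ell_j=\kappa^j$ and $W_j=\kappa^{-2j}$, and let (4.2) and (4.3) define $\Gamma$ and $\eta(\kappa)$. We show that $\eta'(1)>0$.

After a translation, $z_j=\kappa^j\tilde Z_j$ with $\tilde Z_j$ periodic. Each Fourier mode $\zeta^j$ of $Z_j$ is multiplied by $(\zeta-1)/(\kappa\zeta-1)$, and $|\kappa\zeta-1|^2=\kappa|\zeta-1|^2+(\kappa-1)^2$. To first order, the $\tilde Z_j$ thus have Gram matrix $Q/\kappa$.

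Number the vectors $\sqrt{W_j}g_j$, $k-m<j\le k+1$, from $1$ to $n$. Let $\tilde P$ be their Gram matrix with respect to $(M_k+W_{k+1}g_{k+1}g_{k+1}^T)^{-1}$. To first order,

$$I-\tilde P=T-\frac{T\mathbf a\mathbf a^TT}{\mathbf a^TT\mathbf a},\qquad T=\Big(I+\frac Q{\kappa\Gamma}\Big)^{-1},\qquad \mathbf a=(\kappa^{-j})_{j=1}^n.$$

Therefore

$$d\tilde P=-\frac{\mathbf h\mathbf 1^T+\mathbf 1\mathbf h^T}n\,d\log\kappa-(P-P^2)\,d\log(\kappa\Gamma),\qquad \mathbf h=(I-P)(1,\dots,n)^T.$$

The relations $P_{0i}=P_{0,n-i}$ and $P_{01}=0$ give $\mathbf h_m=\mathbf h_n=n(1-\varphi)/2$.

Equation (4.2) reads $\tilde P_{mn}=0$, so $d\log(\kappa\Gamma)/d\log\kappa=(1-\varphi)/(P^2)_{01}>0$. Both $\tilde P_{mm}$ and $\tilde P_{nn}$ then have negative derivatives. To first order, (4.3) reads

$$1-\eta=\kappa^{-2}\tilde P_{mm}+\eta\tilde P_{nn}/(1-\tilde P_{nn}),$$

and $\eta'(1)>0$ follows.

(iv) By (ii), the linearization of (4.2) and (4.3) is

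$$d\log X_{k+1}=\sum_{i=0}^{m-1}\big(A_i\,d\log X_{k-i}+C_i\,d\log\kappa_{k-i}\big)+C'd\eta,$$

where $A_i\ge0$, $A_0>0$, $\sum A_i=1$ and $C'<0$. By (iii), $\sum C_i=-C'\eta'(1)>0$.

Substitute (4.4). For $\gamma=0$ the characteristic polynomial has the simple root $1$, and its other roots lie in the open unit disc. A small $\gamma>0$ moves the root $1$ into the disc as well.

The constant solution therefore persists, and remains asymptotically stable, under small changes of $P$, $\eta$ and $\omega$. For $\omega=0$ it has $\kappa=1$ when $\eta=(1-\varphi)^2$, and $\partial\kappa/\partial\eta>0$. Choose $\varphi$ slightly below $1-\sqrt\eta$, and then $\omega>0$ small. □

On this solution the weights grow geometrically, while the gradients converge to a nonzero vector. The next lemma leads into it from a single large weight.

**Lemma 4.3.** *Put $\ell_j=\kappa^j$, $W_j=X\kappa^{-2j}$ and $z_0=-e_0/2$. For $0\le k\le m-1$, redefine*

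$$M_k=\Gamma_kJ+\sum_{j=1}^kW_jg_jg_j^T+W_*(1,0)(1,0)^T,$$

*omitting the last term for $k=m-1$. There is $W_*>0$ such that, near the base point, (4.2) has solutions $\Gamma_k>0$ that depend continuously on the parameters and satisfy $W_{k+1}U_k<1$.*

**Proof.** It suffices to find simple roots at the base point, where $z_k=Z_k-\bar Z$.

For $k\le m-2$, put $\Gamma_k=W_*\Gamma'$. As $W_*\to\infty$, the left side of (4.2) multiplied by $W_*$ tends to $1+z_k^Tz_{k+1}/\Gamma'$. This has a simple positive root by (4.1), and $U_k=O(1/W_*)$.

For $k=m-1$ and $\Gamma_k=1$, the adjacent points $g_m$ and $g_0$ are missing from the full sum. Hence

$$K_{ij}=P_{ij}+(P_{im}P_{mj}+P_{i0}P_{0j})/(1-\varphi).$$

This gives $K_{m-1,m}=0$, and the derivative with respect to $\log\Gamma_k$ is at least $(P^2)_{01}$. Finally, $U_k<1$ because $M_k-g_kg_k^T$ is positive definite. □

Consequently, for $k<m$ and any $V_k>0$, equation (4.3) holds with a suitable $\eta_k\in(0,1)$ in place of $\eta$.

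## 5 Application to the limited-memory method

We now prescribe stepsizes and gradients so that Algorithm 1.1 follows the model. Each iteration uses two small numbers $\beta$ and $\delta$.

Take an orthonormal basis with first vector $g/|g|$, and let $D=\operatorname{diag}(1,\beta I)$. Substitute $x=\beta^2|g|D^{-1}\tilde x$ and divide $f$ by $\beta^2|g|^2$. This replaces $y$, $w$ and $B$ by $D^{-1}y/|g|$, $\beta D^{-1}w$ and $\beta^2D^{-1}BD^{-1}$. In these *scaled coordinates* $g=(1,0)$. The algorithm keeps its form, with $I$ replaced by $J_\beta=\operatorname{diag}(\beta^2,I)$ and with $\Gamma_+=y^TJ_\beta^{-1}y/b$.

Number the stored pairs from $1$ (the oldest) to $m$. The *state* consists of these pairs, $\Gamma$, $p=Hg$, and the numbers

$$L_{ji}=\frac{w_j^T\hat s_i}{w_i^T\hat s_i}\quad(i\le j),\qquad \chi_i=\frac\delta{w_i^T\hat s_i}.$$

A *limit state* is a list of the same variables, with $L$ unit lower triangular, such that:

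- $w_j^T\hat s_i=0$ for $i\le j$, and $Bp=g$, where $B$ is formed by (2.2) with $\beta=0$;
- the $E$-components of $\hat s_1,\dots,\hat s_m,p$ are linearly independent;
- one of $w_2,\dots,w_m$ has a nonzero first component.

Let $S=\operatorname{span}\{\hat s_j\}$ and $M=\Gamma J+\sum w_jw_j^T$. In a limit state, (2.2) gives $x^TBx=\min_{u\in S}(x+u)^TM(x+u)$. Hence

$$g\perp S,\qquad p\in M^{-1}g+S.\tag{5.1}$$

Given *controls* $\Gamma_+>0$, $\eta\in(0,1)$ and $\psi_2,\dots,\psi_{m+1}\in\mathbb R$, we define a *limit iteration*. Let $v$ be the vector with first component $1$ that is orthogonal to $S$ and $p$. Put

$$\ddot M=\Gamma_+J+\sum_{j\ge2}w_jw_j^T,\qquad r=\ddot M^{-1}v,\qquad \lambda_1=0,\qquad \lambda_j=w_j^Tr\quad(j\ge2),$$
$$U=g^Tp,\qquad V=\sum\lambda_j^2+\frac{\Gamma_+^2}\Gamma r^TJr,\qquad L\xi=\Big(\lambda_j-\frac{\Gamma_+}\Gamma w_j^Tr\Big)_{j=1}^m.\tag{5.2}$$

With $W=(1-\eta)/(U+\eta V)$ and $\rho=1/(1+Wv^Tr)$, the new quantities are

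$$g_+=v,\qquad w_{m+1}=\sqrt W\,v,\qquad \hat s_{m+1}=p-\frac1V\sum_{j=1}^m\chi_j\xi_j\hat s_j,\tag{5.3}$$
$$p_+=\rho\Big(r+\sum_{j=2}^{m+1}\psi_j\hat s_j\Big),\qquad L_{m+1,i}=\sqrt W\sum_{l\ge i}\lambda_lL_{li}\quad(2\le i\le m).\tag{5.4}$$

The number $\chi_{m+1}$ is the nonzero continuous function of $U,V,\eta$ found in the next proof.

**Lemma 5.1.** *Fix a limit state and controls. For every state close to it, with $\delta$ and $\beta/\delta$ small, there are $t>0$ and $g_+$ such that the iteration has $b>0$ and the prescribed $\Gamma_+$.*

*As the state tends to the limit state and $\delta,\beta/\delta\to0$, the new quantities tend to those of the limit iteration, $\delta^2t$ has a positive limit, and $g_+^Ts/g^Ts\to0$. The first component of $y$ is $O(\beta/\delta)$. All this is uniform on compact sets of limit states and controls.*

**Proof.** (i) For an unknown $r\in\mathbb R^N$ put $r_1=r$ and $v_1=\Gamma_+J_\beta r$. For $2\le j\le m$ put

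$$r_j=r_{j-1}+\psi_j\hat s_j,\qquad \lambda_j=w_j^Tr_j,\qquad v_j=v_{j-1}+\lambda_jw_j.$$

Let $v=v_m$. Require that $v$ have first component $1$ and that

$$\hat s_1^Tv_1=0,\qquad \hat s_j^Tv_{j-1}=0\quad(2\le j\le m),\qquad v^Tp=\delta.$$

These are $N$ linear equations for $r$. In the limit, $v=\ddot Mr$, and the orthogonality conditions become $v\perp S$ and $v\perp p$. The system is therefore nonsingular, and $r$, $v$, $\lambda_j$ tend to their limit values.

Apply Lemma 2.1 repeatedly, first starting from $\Gamma_+J_\beta$ and then from $\Gamma J_\beta$. This gives

$$v=\Psi_m\cdots\Psi_2(\Gamma_+J_\beta)\,r_m,\qquad Hv=\frac{\Gamma_+}\Gamma r+\sum_{j=1}^m\frac{\xi_j\hat s_j}{w_j^T\hat s_j},\qquad v^THv=V.\tag{5.5}$$

Here $\xi$ and $V$ are given by (5.2), with $J_\beta$ in place of $J$.

Put $\tilde g=g-(\delta/V)v$. Then $\tilde g^THv=0$ and $\tilde U:=\tilde g^TH\tilde g=U-\delta^2/V$. By (5.5), $H\tilde g$ tends to the vector $\hat s_{m+1}$ of (5.3).

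(ii) We seek $t=\tau^2/\delta^2$ and $y=-y'\tilde g+y''v$. Then

$$a=y'^2\tilde U+y''^2V,\qquad \delta^2b=\tau^2(y'\tilde U-\delta y'').$$

The quantities $\delta\sqrt\mu$ and $-\delta\alpha$ are smooth up to $\delta=0$, where both equal $\tau\sqrt{(1-\eta)y'U/a}$. Since $B\hat s=-tg-\alpha y$, the equation

$$\tau^2+V\delta\alpha\,y''=0\tag{5.6}$$

gives $\hat s=-(t-\alpha y')H\tilde g$. We store $H\tilde g$ in place of $\hat s$. By (2.1), $w=w'\tilde g+w''v$, where

$$q=\frac{\alpha^2b}{(t-\alpha y')^2\tilde U},\qquad w'=-\frac{\sqrt{b/(\eta+q)}}{(t-\alpha y')\tilde U},\qquad w''=y''\sqrt{\frac\mu{b(\eta+q)}}.$$

These expressions make $q$, $w'/\delta$ and $w''$ smooth up to $\delta=0$. There $w'/\delta\ne0$ and

$$q=(1-\eta)y'^2U/a,\qquad w''^2=(1-\eta)y''^2/(y'^2U+\eta y''^2V).$$

Let $\lambda=w^T(r_m+\psi_{m+1}H\tilde g)$. The vector $g_+=(1-y')\tilde g+(y''+\delta/V)v$ is parallel to $v+\lambda w$ if

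$$(1-y')(1+\lambda w'')=(y''+\delta/V)\lambda w'.\tag{5.7}$$

The value $\Gamma_+$ is attained if

$$y''-y'(1-\delta/V)=(\beta/\delta)\sqrt{\Gamma_+\delta^2b-\delta^2|y_E|^2}.\tag{5.8}$$

The left side of (5.8) is the first component of $y$.

For $\delta=\beta/\delta=0$ we have $w'=0$ and $\lambda w''=w''^2v^Tr>0$. The three equations then have the solution

$$y'=y''=1,\qquad \tau=V\sqrt{(1-\eta)U/(U+V)}.$$

In the order (5.7), (5.8), (5.6), their Jacobian with respect to $(y',y'',\tau)$ is triangular and nonsingular. The implicit function theorem provides a solution for small parameters.

(iii) The limits of $g_+$ and $w$ follow at once. Lemma 2.1 and (5.5) show that $H_+g_+$ is a multiple of $r_m+\psi_{m+1}H\tilde g$, with factor tending to $\rho$. Next, $\chi_{m+1}=\delta/(w'\tilde U)$ has a finite nonzero limit. Moreover,

$$L_{m+1,i}=w''\sum_{l\ge i}\lambda_lL_{li}+(w'/\delta)\chi_i\,\tilde g^T\hat s_i,$$

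and $\tilde g^T\hat s_i\to0$ by (5.1). Finally, $g_+^Tp\to0$. □

To pass to the next iteration, rotate the basis in the plane of $g$ and $g_+$, and replace $\beta$ by $\kappa_k\beta$. As $\beta\to0$, this change of coordinates tends to the translation taking $g_+$ to $(1,0)$, followed by the scaling of Section 4. It preserves $L$, and in the limit it multiplies $\chi$ by $\kappa_k\delta_{k+1}/\delta_k$. We take $\delta_{k+1}/\delta_k\to0$ for $k<m$, and $\delta_k=\delta_m$ for $k\ge m$. Components in $E$ are listed cyclically from the current index.

We now define the initial limit state $\mathcal S_0$, whose pairs belong to iterations $-m,\dots,-1$. Choose orthonormal $u_j\in E$ with

$$\operatorname{span}(u_j,\dots,u_{-1})=\operatorname{span}(e_j^*,\dots,e_{-1}^*),\qquad -m\le j\le-1.$$

In the coordinates of Lemma 4.3, where $g_0=(1,-e_0/2)$, put $\hat s_j=(0,u_j)$ and $w_{-2}=(\sqrt{W_*},0)$. Let the other $w_j$ vanish, and put $L=I$, $\chi=0$ and $\Gamma=\Gamma_0$. Choose $p\in M_0^{-1}g_0+S$ with $p_E$ parallel to $e_0^*$. Then translate $g_0$ to $(1,0)$.

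The controls are chosen as follows.

- For $k<m$, take $\kappa_k=\kappa$, and take $\Gamma_{k+1}$ and $\eta_k$ from Lemma 4.3 and the remark after it. The number $\Gamma_m$ is that of the constant solution.
- For $k\ge m$, take $\eta_k=\eta$ and $\kappa_k=X_k^{-\gamma}$, where $X_k$ is the squared first component of the newest $w$. Let $\Gamma_+$ be the root of $(v+\kappa_k(0,e_{k+1}))^T\ddot M^{-1}v=0$ near its value on the constant solution.
- Choose $\psi$ so that the vector $\hat s$ created in the *following* limit iteration has $E$-component parallel to $e_{k+1}^*$.

The last rule is explicit. By (5.3), that vector is $p_+$ minus an element of $S_+$. This element does not depend on $\psi$, because the next $v$ and $U$ depend on $p_+$ only modulo $S_+$. By (5.4), $\psi$ moves $p_+$ freely in its class modulo $S_+$.

**Lemma 5.2.** *The limit iteration started at $\mathcal S_0$ reproduces the solution given by Lemmas 4.2 and 4.3. After finitely many steps it reaches a fixed point that is asymptotically stable among limit states. If the parameters are close enough to the base point, then in each iteration $k$*

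$$\big|e_i^Tp_E/U+[i\equiv k]\big|\le1/(16n)\quad\text{for all }i,\tag{5.9}$$

*where $[i\equiv k]$ is $1$ if $i\equiv k\pmod n$ and $0$ otherwise.*

**Proof.** (i) Suppose that the $E$-components of the stored $\hat s_j$ span $e_k^\perp$ and that (4.2) holds. By (5.1), $v=g+(0,e_k)$ and $e_k^Tp_E=-U\ne0$. Thus the independence condition holds, and the rule for $\psi$ can give the new $\hat s$ the $E$-component $-Ue_k^*$. Formulas (5.2) and (5.3) become (4.3). The first claim follows by induction.

(ii) Start from any limit state near the fixed point. All new vectors $\hat s$ except the first have the prescribed directions. After $m+1$ steps, the rule for $\Gamma_+$ therefore forces $v=g+(0,e_k)$. After $m$ further steps, $X_k$ obeys the model.

Each entry of $L$ and $\chi$ is determined by steps taken while its pairs are stored. Hence, after a bounded number of steps, the whole state is a continuous function of finitely many consecutive $X_j$. Stability follows from Lemma 4.2.

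(iii) For $k\le m$ we have $\chi=0$, so $p_E=-Ue_k^*$. For $k>m$ we have $\Gamma_+=\Gamma$, so $\xi=-(w_1^Tr)L^{-1}(1,0,\dots,0)^T$. The factor $w_1^Tr$ vanishes at the base point, by part (i) of the proof of Lemma 4.2.

The quantities $L$, $\chi$, $U^{\pm1}$ and $V^{\pm1}$ stay bounded as the base point is approached, because they do not involve the dual basis. By (5.3), $-p_E/U$ is thus $e_k^*$ plus a combination of the $e_i^*$ with arbitrarily small coefficients. □

Fix the parameters of the model so that (5.9) holds and $2^{-1/n}<\kappa<1$.

**Lemma 5.3.** *Let $\varepsilon'>0$. Suppose that $|g_0|=1$ and that the state at $k=0$ is sufficiently close to $\mathcal S_0$. Suppose also that the numbers $|w_i^T\hat s_i|$, $\delta_0$, $\delta_{k+1}/\delta_k$ for $k<m$, and $\beta_0/\delta_m$ are sufficiently small. Then the iteration can be continued indefinitely, with $\eta_k\in(0,1)$ and $\eta_k=\eta$ for $k\ge m$, so that $\inf|g_k|>0$ and*

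$$|g_{k+1}^Ts_k|\le\varepsilon'|g_k^Ts_k|,\qquad 2^{-1/n}\le\beta_{k+1}/\beta_k\le(1+\kappa)/2.\tag{5.10}$$

*In the original coordinates there are $\sigma_k\ge\beta_k/C$ such that*

$$|s_k|+|y_k|\le C\beta_k,\qquad \Big|\frac{y_i^Ts_l}{\beta_i\sigma_l}-[i\equiv l]\Big|\le\frac1{8n}\quad(i,l\ge0).\tag{5.11}$$

*For fixed $\delta_k$ and $\beta_0$, the constant $C$ does not depend on the initial state.*

**Proof.** (i) Consider states in a small compact neighbourhood of the orbit of Lemma 5.2. There $B$ depends continuously on the pairs and on $\beta\ge0$, and $w_j^T\hat s_i=L_{ji}w_i^T\hat s_i$. By compactness, such a state is arbitrarily close to some limit state once $\beta$ and the $|w_i^T\hat s_i|$ are small enough.

In each iteration, choose such a limit state, compute its controls, and apply Lemma 5.1. The new pair has $w^T\hat s=O(\delta)$. The distance of the new state from the set of limit states is therefore again small, independently of earlier errors.

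The chosen limit states thus satisfy the limit iteration up to uniformly small errors. An orbit ending in an asymptotically stable fixed point is stable under such errors. So all states remain as close to the orbit as we wish, and (5.10) follows.

(ii) The basis turns by $O(\beta_k)$ in iteration $k$, and $|g_{k+1}|/|g_k|=1+O(\beta_k/\delta_k)$. Hence the total rotation is $O(\beta_0)$, and $|g_k|=1+O(\beta_0/\delta_m)$.

In the unscaled basis of iteration $k$,

$$y_k=|g_k|\beta_k\big(O(1/\delta_k),\ e_k+o(1)\big),\qquad s_k=|g_k|t_k\beta_k\big(O(\beta_k),\ -p_E\big).$$

With $\sigma_k=t_k\beta_kU_k$, estimate (5.9) gives (5.11). □

## 6 Failure of global convergence

We use the following theorem of Azagra and Mudarra [2, Theorem 1.3]. Suppose that data $(x_i,f_i,g_i)$ satisfy, for some $K>0$ and all $i,j$,

$$D_{ji}:=f_j-f_i-g_i^T(x_j-x_i)\ge|g_j-g_i|^2/(2K).$$

Then they are values and gradients of a convex function with Lipschitz gradient.

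**Theorem 6.1.** *Let $m\ge5$ be odd and $0<\eta<\eta^*$, or let $m\ge4$ be even and $\eta<\eta^\circ$ be sufficiently close to $\eta^\circ$. Let $\varepsilon_1,\varepsilon_2$ be any constants allowed in (1.1). Then there are a function $f:\mathbb R^{m+2}\to\mathbb R$ satisfying Assumption 3.1 and a run of Algorithm 1.1 such that:*

*(a) all steps satisfy (1.1) and $|g_{k+1}^Ts_k|\le\varepsilon_2|g_k^Ts_k|$;*

*(b) $\eta_k\in(0,1]$ for all $k$, and $\eta_k=\eta$ for $k\ge2m+2$;*

*(c) the iterates converge to a point with nonzero gradient.*

**Proof.** Shift the counter so that the run begins at $k=-m-2$ with $H=I$. Put $\varepsilon'=\min(\varepsilon_2,1-2\varepsilon_1)$. Fix a small $\varsigma>0$, then $\delta_0\ll\varsigma$, and then the remaining numbers of Lemma 5.3.

(i) For $j<0$ we use $\eta_j=1$. Then $\hat s=s$, $w=y/\sqrt b$ and $\Gamma_+=|w|^2$. Define

$$\bar w_{-m-2}=(0,hu_{-2}),\qquad \bar w_{-m-1}=(0,h'u_{-1}),\qquad \bar w_j=(0,\varsigma u_j)\quad(-m\le j\le-3),$$
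$$\bar w_{-2}=(\sqrt{W_*}/\beta_0,\ \varsigma u_{-2}),\qquad \bar w_{-1}=(\sqrt{\Gamma_0},\ \varsigma u_{-1}).$$

Let $\bar H_j$ be the matrices obtained by storing the pairs $(\bar H_j\bar w_j,\bar w_j)$, with $\Gamma_{j+1}=|\bar w_j|^2$.

Up to $j=-2$ these matrices are diagonal in an orthonormal basis containing the $(0,u_i)$. The eigenvalue of $\bar H_{-2}$ on $(0,u_{-2})$ is $h^{-2}$. Hence the direction of $\bar H_{-2}\bar w_{-2}$ tends to $(0,u_{-2})$ as $h\to0$.

In this limit, $\bar H_{-1}$ equals $h'^{-2}(0,u_{-1})(0,u_{-1})^T$ plus a matrix independent of $h'$. Indeed, the vectors $\bar w_{-m},\dots,\bar w_{-2}$ are orthogonal to $(0,u_{-1})$. So the direction of $\bar H_{-1}\bar w_{-1}$ tends to $(0,u_{-1})$ as $h'\to0$.

Take $h'$ small, and then $h$ small. After scaling with $\beta_0$, the last $m$ pairs are close to those defining $\mathcal S_0$, with $w_i^T\hat s_i\approx\varsigma$, $L\approx I$ and $\chi_i\approx\delta_0/\varsigma$. In these scaled coordinates put $g_0=\bar H_0^{-1}p$, with $p$ from the definition of $\mathcal S_0$. By continuity it is close to $(1,-e_0/2)$. Normalize it to length one in the original coordinates.

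(ii) For a small $\zeta>0$ and $j<0$, prescribe

$$g_j=\zeta^j\bar w_j,\qquad t_j=1/\bar w_j^TH_j\bar w_j.$$

As $\zeta\to0$, we have $y_j=-\zeta^j(\bar w_j+O(\zeta))$, $|s_j|=O(\zeta^j)$ and $b_j=\zeta^{2j}(1+O(\zeta))$. By induction, $w_j\to-\bar w_j$ and $H_j\to\bar H_j$.

For small $\zeta$ these steps satisfy the first inequality of (5.10), and Lemma 5.3 applies at $k=0$. Continue the run by that lemma, and define

$$f_{k+1}=f_k+(g_k+g_{k+1})^Ts_k/2.$$

The choice of $\varepsilon'$ gives (a). Statement (b) holds in the original numbering. By (5.10) and (5.11) the iterates converge, and the gradients stay away from zero.

(iii) It remains to interpolate. For $i<j$,

$$D_{ji}=\sum_{l=i}^{j-1}\Big(\frac{b_l}2+\sum_{i\le l'<l}y_{l'}^Ts_l\Big),\qquad D_{ij}=\sum_{l=i}^{j-1}\Big(\frac{b_l}2+\sum_{l<l'<j}y_{l'}^Ts_l\Big).$$

Let $i\ge0$, and consider one bracket. Sum $\beta_{l'}$ over its range of indices, including $l$. Any $n$ consecutive $\beta_{l'}$ differ by a factor of at most two, so the indices $l'\equiv l$ contribute at least $1/(2n)$ of this sum. By (5.11), the bracket is at least $\sigma_l\sum\beta_{l'}/(8n)$.

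Both $D_{ji}$ and $D_{ij}$ are therefore at least a fixed multiple of $(\sum_{l=i}^{j-1}\beta_l)^2$. At the same time, $|x_j-x_i|+|g_j-g_i|\le C\sum_{l=i}^{j-1}\beta_l$.

Let $i<0$. Then both expressions equal $\zeta^{2i}(1/2+O(\zeta))$, uniformly in $j$, and $|x_j-x_i|+|g_j-g_i|=O(\zeta^i)$.

Fix $\zeta$ small. There is thus $c_0>0$ such that, for all $i,j$,

$$D_{ji}\ge c_0\big(|x_j-x_i|^2+|g_j-g_i|^2\big).$$

The data $(x_i,\ f_i-c_0|x_i|^2/2,\ g_i-c_0x_i)$ then satisfy the condition of Azagra and Mudarra. Adding $c_0|x|^2/2$ to their convex interpolant gives $f$. Continuity of its gradient gives (c). □

In this run $|\hat s_k|/|s_k|$, $\mu_k/\eta_k$ and $1/\eta_k$ are bounded, by the proof of Lemma 5.1. So [10, Assumption 5.2] holds with suitable constants, and only the safeguard $|\hat y|\le\Delta|y|$ is violated.

Theorems 3.1 and 6.1 lead to the following conclusions.

- For odd $m\ge5$, the number $\eta^*$ is the exact threshold for $\liminf\eta_k$ in the restricted class $\eta_k\le1$ under Assumption 3.1. For even $m\ge4$ the threshold lies in $[\eta^\circ,\eta^*]$.
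- More memory narrows the safe range. Since $1-\eta^*=4m/(m+1)^2$, every $\eta\in(0,1)$ admits a failing run for all sufficiently large odd $m$.
- We have not settled the range $\eta\le\eta^*$ for $m=2,3$, the gap for even $m$, the value $\eta=\eta^*$, or the range $\eta\ge1/\eta^*$. Nor do we know whether failure is possible with a continuous Hessian.
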